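# The Price of the Running Intersection Property in Factored and Robust Factored Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate linear programming replaces the value function of a factored Markov decision process with a sum of low-scope functions. The scopes are usually arranged along a path or a tree: variable elimination needs a small treewidth, and the robust reformulation of Liu, Wiesemann and Yue is exact under the running intersection property. We determine the cost of this arrangement in their factored bandit problem, where $N$ arms with rewards in $[0,1]$ share an exogenous signal and idle arms keep their states. We assume that $H=1/(1-\gamma)\ge2$ and that each basis spans all functions on its scopes. On every instance, a basis of treewidth below $w$ improves the bound of the separable basis by at most $2H\sqrt{wN}$. On some instances, sliding windows attain this improvement up to an absolute constant. There are bandits with three-state arms on which the bound and all greedy policies of optimal solutions are off by an arbitrarily large factor, unless the treewidth is linear in $N$. On a robust variant, the relaxation by locally consistent marginals is either equally inaccurate or unbounded, for every choice of scopes of size $o(N)$. In contrast, $O(NH)$ random scopes of $k$ arms leave a nominal gap of $O(NH\min\{1,\sqrt{\ln H/k}\})$. This worst-case rate is optimal among all bases of scope $k$ when $k\le\min\{H,N/128\}$.

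**Keywords:** Factored Markov decision processes; approximate linear programming; treewidth.

## 1 Introduction

Markov decision processes (MDPs) with many components have state spaces that cannot be enumerated. Factored MDPs describe such systems compactly, but their value functions need not be compact. The standard remedy is to restrict the linear programming (LP) formulation of the MDP to sums of basis functions that each depend on a few components, called their scope. The resulting approximate LP provides an upper bound on the optimal reward as well as a greedy policy.

The choice of scopes is constrained by the solution method. The variable elimination scheme of Guestrin et al. (2003) scales exponentially in the treewidth of the graph formed by the scopes. Liu et al. (2024) instead generate constraints through mixed-integer linear programs, which also accommodates exponentially many actions. For robust problems, they represent the adversary through locally consistent marginals, and they show that this is exact when the scopes have the running intersection property (RIP). Their experiments use short windows of neighboring components and, for a multi-armed bandit with a shared signal, separable functions. They close by predicting that the fluid policy of Brown and Zhang (2022) will overtake theirs on large bandits.

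In this paper, we ask how much a better choice of scopes can achieve on this bandit problem. The answer depends on the treewidth of the scopes far more than on their size. With $N$ arms, rewards in $[0,1]$, an effective horizon $H=1/(1-\gamma)\ge2$ and bases that span all functions on their scopes, our contributions are the following.

*(i)* We show that no basis of treewidth below $w$ improves the separable bound by more than $2H\sqrt{wN}$, and that this is tight for sliding windows. For a fixed discount factor, a scope family improves the bound by $\Omega(N)$ on some instance if and only if its treewidth is $\Omega(N)$.

*(ii)* We construct bandits on which every basis of sublinear treewidth yields an arbitrarily poor bound and arbitrarily poor greedy policies. On a robust variant, in which idle arms can also be perturbed during one period, every violation of the RIP renders the local relaxation unbounded. Thus, no choice of low scopes repairs the robust scheme on these instances.

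*(iii)* We show that $O(NH)$ random scopes of size $k$ guarantee a gap of order $NH\min\{1,\sqrt{\ln H/k}\}$, whatever the numbers of arm and signal states. We prove a matching lower bound for $k\le\min\{H,N/128\}$.

The accuracy of approximate LPs has been studied extensively. De Farias and Van Roy (2003) bound it in terms of the approximation error of the basis, which leaves open which bases approximate well. For weakly coupled MDPs, Adelman and Mersereau (2008) and Brown and Zhang (2023) compare the separable LP with the Lagrangian relaxation, and Nadarajah and Cire (2025) develop network relaxations of the same strength as the separable LP. Bertsimas and Niño-Mora (2000) introduce a related hierarchy of LP relaxations for restless bandits whose last level is exact.

The closest earlier work is that of Brown and Zhang (2022). They show that Lagrange multipliers that depend only on the current signal can leave a gap linear in $N$, whereas multipliers that depend on the signal history are asymptotically optimal. Separable functions fail in our examples for the same reason, namely that past signals correlate the arms. To our knowledge, it was not known that this failure persists for all bases of sublinear treewidth, or at which rate it disappears under unrestricted scopes. Our proofs borrow the swapping argument behind the rearrangement algorithm (Puccetti and Rüschendorf, 2012), well-linked sets (Reed, 1997), the non-extendable marginals of Vorob'ev (1962), averaging samplers (Zuckerman, 1997) and $k$-wise independent distributions from linear codes (Alon et al., 1986).

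Section 2 introduces the model and studies bases of low treewidth. Section 3 treats the robust problem, and Section 4 removes the restriction on the treewidth. All proofs are collected in the e-companion.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The sub-vector of $s$ indexed by $E$ is $s_E$, the number of ones in a binary vector $a$ is $|a|$, and $\mathbf 1[\cdot]$ is the indicator function.

## 2 Factored Bandits

We study the model of Section 5.3 in Liu et al. (2024).

**Definition 1 (Factored Bandit).** A *factored bandit* consists of $N$ arms with finite state spaces, a signal $z$ that follows an uncontrolled finite Markov chain, a budget $B\in[N]$ and a discount factor $\gamma$. In state $(s,z)$, the decision maker selects $a\in\{0,1\}^N$ with $|a|\le B$. A pulled arm ($a_n=1$) pays $r_n(s_n,z)\in[0,1]$ and moves according to $p_n(\cdot\mid s_n,z)$. An idle arm pays nothing and keeps its state. The transitions of the arms and the signal are conditionally independent, and the initial distribution $q$ is a product distribution.

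Throughout, we assume that $\gamma\in[1/2,1)$ and set $H=1/(1-\gamma)$. We denote the total one-step reward by $r(s,z,a)$, the optimal value function by $V^\star$, and the optimal expected total reward by $\mathrm{OPT}=\mathbb E_q[V^\star]$.

A *scope family* $\mathcal E$ is a collection of subsets of $[N]$ that covers $[N]$. It defines the space $\mathcal V(\mathcal E)$ of all functions $v(s,z)=\sum_{E\in\mathcal E}v_E(s_E,z)$. Thus, every basis function may depend on the signal, which we do not count towards its scope. The approximate LP is

$$
\begin{array}{ll}
\underset{v\in\mathcal V(\mathcal E)}{\text{minimize}} & \mathbb E_q[v]\\[1mm]
\text{subject to} & v(s,z)\ \ge\ r(s,z,a)+\gamma\,\mathbb E[v(s',z')\mid s,z,a]\qquad\forall (s,z),\ \forall a:|a|\le B.
\end{array}
\tag{1}
$$

Its optimal value $\mathrm{ALP}(\mathcal E)$ lies between $\mathrm{OPT}$ and $HB$. A smaller basis on the same scopes can only increase this value, so our lower bounds on $\mathrm{ALP}(\mathcal E)$ cover such bases too. A policy is *greedy* for $v$ if it maximizes the right-hand side of the constraint in every state, with ties broken arbitrarily. The *separable* family $\mathcal E_1=\{\{n\}:n\in[N]\}$ is the one used in the bandit experiments of Liu et al. (2024).

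**Definition 2 (Width).** The *interaction graph* of $\mathcal E$ joins two arms whenever they share a scope. The *width* of $\mathcal E$ is the treewidth of this graph plus one. The family has the *RIP* if its scopes can be ordered so that the intersection of each scope after the first with the union of its predecessors lies in a single predecessor.

An RIP ordering defines a tree decomposition, so the width of an RIP family equals the size of its largest scope. For example, the sliding windows $\{n,\dots,n+w-1\}$, $n\in[N-w+1]$, have width $w$. Cyclic windows of length $k$ have width at most $2k-1$.

### 2.1 Bounds from Low-Width Bases

The next example illustrates why low-width bases are weak.

**Example 1 (An Idle Arm).** Suppose that a past signal, which the current signal does not reveal, has made all previously pulled arms good or all of them bad, with equal probability. Good arms now pay 1, and $N/2$ arms can be pulled. The expected reward is at most $N/4$. Separable functions cannot distinguish this situation from one in which the left half of the arms is good precisely when the right half is bad, and that situation pays $N/2$. Functions of neighboring pairs do detect the difference. If the middle arm has never been pulled, however, then no neighboring pair reveals how the two halves are correlated. The overestimate thus returns at the cost of a single arm.

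This effect occurs on every instance.

**Proposition 1.** *Suppose that deleting a set $X$ of arms from the interaction graph of $\mathcal E$ leaves components of at most $m$ arms. Then every factored bandit satisfies*
$$\mathrm{ALP}(\mathcal E)\ \ge\ \mathrm{ALP}(\mathcal E_1)-H\,(|X|+m).$$

Define the *gain* $\Gamma(\mathcal E)$ as the supremum of $\mathrm{ALP}(\mathcal E_1)-\mathrm{ALP}(\mathcal E)$ over all factored bandits with $N$ arms and discount factor $\gamma$.

**Theorem 1 (Gain of a Scope Family).** *Every scope family $\mathcal E$ of width $w\ge2$ satisfies*
$$\frac{Hw}{72}\ \le\ \Gamma(\mathcal E)\ \le\ 2H\sqrt{wN}.$$
*Both bounds are tight up to absolute constants for all $2\le w\le N$. A single scope of $w$ arms together with singletons has gain at most $Hw$, and the sliding windows of length $w$ have gain at least $H\sqrt{wN}/204$.*

For a fixed discount factor, a sequence of scope families can therefore improve the per-arm bound by a constant on some instances if and only if its width is $\Omega(N)$. This excludes all RIP families with scopes of size $o(N)$. It also excludes all families on which variable elimination creates tables of size $2^{o(N)}$.

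### 2.2 Greedy Policies

A weak bound does not by itself imply a weak policy, since problem (1) can have many optimal solutions and each of them can have many greedy policies. The next result shows that all of them can fail together.

**Theorem 2 (Failure of Low-Width Bases).** *For every $\epsilon\in(0,1)$ and $\gamma\in[1/2,1)$, there are $L\in\mathbb N$ and $\kappa>0$ with the following property. For every multiple $N$ of $L$, there is a factored bandit with $N$ three-state arms, $4L+2$ signal states, budget $N/L$ and $\mathrm{OPT}\ge\kappa N$ such that every scope family $\mathcal E$ of width at most $\kappa N$ satisfies:*

*(i) $\mathrm{ALP}(\mathcal E)\ge\mathrm{OPT}/\epsilon$.*

*(ii) Every greedy policy for every optimal solution of (1) earns at most $\epsilon\cdot\mathrm{OPT}$.*

The instance does not depend on $\mathcal E$, so the result also applies when the scopes are tailored to the problem data. It lends worst-case support to the closing prediction of Liu et al. (2024): their bandit policy is not asymptotically optimal, and neither is any refinement that uses a family of sublinear width.

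## 3 Robust Factored Bandits

In a robust factored MDP with non-factored ambiguity, nature chooses the law of the next state subject to constraints on its one-dimensional marginals. Observation 1 of Liu et al. (2024) replaces this law with one local distribution $p_E$ of $(s'_E,z')$ for each scope. The local distributions must satisfy the marginal constraints and agree on the overlaps of their scopes. The expectation in (1) then becomes

$$\min_{(p_E)_{E\in\mathcal E}}\ \sum_{E\in\mathcal E}\mathbb E_{p_E}\big[v_E(s'_E,z')\big].\tag{2}$$

We denote the infimum of the resulting problem by $\mathrm{RALP}(\mathcal E)$. Under the RIP, the local distributions are the marginals of a joint distribution, and (2) is exact. Otherwise, (2) is a relaxation of nature's problem. Given Theorem 2, one might accept this relaxation in exchange for a family of larger width. The next result shows that this can fail for every such family.

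**Theorem 3 (Robust Dichotomy).** *Each bandit from Theorem 2 has a robust variant with the same optimal reward $\mathrm{OPT}$ such that every scope family $\mathcal E$ with scopes of at most $\kappa N$ arms satisfies:*

*(i) If $\mathcal E$ has the RIP, then $\mathrm{RALP}(\mathcal E)\ge\mathrm{OPT}/\epsilon$.*

*(ii) If $\mathcal E$ does not have the RIP, then $\mathrm{RALP}(\mathcal E)=-\infty$.*

*The variant differs from the original bandit under a single signal, where the marginal ambiguity set of every arm, pulled or idle, is the entire simplex.*

The RIP is thus necessary for the relaxation to be bounded on all instances, and even cyclic windows can render it unbounded. Since the theorem concerns the global infimum, it is unaffected by how well the bilinear master problem is solved.

## 4 Scope Families of Unrestricted Width

The nominal cutting plane scheme of Liu et al. (2024) does not require a low width. We now determine what this freedom is worth.

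**Theorem 4 (Gap at Scope $k$).** *Let $k\in[N]$ and $\delta=\min\{1,\sqrt{(\ln H)/k}\}$.*

*(i) There is a family $\mathcal E$ of at most $4NH$ scopes of at most $k$ arms, depending only on $N$, $k$ and $\gamma$, such that every factored bandit with $N$ arms and discount factor $\gamma$ satisfies*
$$\mathrm{ALP}(\mathcal E)-\mathrm{OPT}\ \le\ 12\,\delta NH.$$

*(ii) If $k\le\min\{H,N/128\}$, then there is such a bandit on which every family $\mathcal E$ with scopes of at most $k$ arms satisfies*
$$\mathrm{ALP}(\mathcal E)-\mathrm{OPT}\ \ge\ 2^{-31}\,\delta NH.$$

The family in statement *(i)* is a union of random partitions of the arms. On the instances of Theorem 2, linearly many scopes of constant size therefore bring the bound within any fixed percentage of $\mathrm{OPT}$, whereas RIP families require scopes of $\Omega(N)$ arms. Statement *(ii)* shows that, in its range, using all $\binom Nk$ scopes improves the worst-case gap by at most a constant factor.

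The theorem concerns the bound only. It makes no claim about the greedy policies of these families or about the time needed to solve (1). The state spaces in statement *(ii)* grow with $k$ and $H$, but not with $N$. We do not know the exact rate for $k>H$.

## E-Companion: Proofs

We repeatedly use two facts. First, iterating the constraints of (1) shows that any feasible $v$ satisfies $v\ge V^\star$, as well as $v(s^0,z^0)\ge\gamma^t\,\mathbb E[v(s^t,z^t)]$ under every policy. Second, a function in $\mathcal V(\mathcal E)$ has the same expectation under any two distributions whose marginals on $(s_E,z)$ coincide for all $E\in\mathcal E$.

The proof of Proposition 1 relies on the following coupling lemma.

**Lemma 1.** *Finitely many finitely supported random variables with values in $[0,m]$ can be coupled so that their sum never exceeds its mean by more than $m$.*

**Proof.** Choose a coupling that minimizes the second moment of the sum. Suppose that two support points have sums $S$ and $S'$ with $S-S'>m$. Some coordinate of the first point exceeds that of the second by an amount $d\in(0,m]$. Exchanging this coordinate between equal small masses at both points preserves all marginals. It changes the second moment by a positive multiple of
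$$(S-d)^2+(S'+d)^2-S^2-S'^2=2d\,\big(d-(S-S')\big)<0,$$
which is a contradiction. Hence all values of the sum lie in an interval of length $m$. ∎

**Proof of Proposition 1.** Both optimal values lie in $[0,HB]$, so we may assume that $m<B$. By LP duality, $\mathrm{ALP}(\mathcal E)$ is the maximum of $H\cdot\mathbb E_\mu[r]$ over all distributions $\mu$ of $(s,z,a)$ that are supported on $|a|\le B$ and satisfy

$$\mathbb E_\mu\big[f(s,z)-\gamma\,\mathbb E[f(s',z')\mid s,z,a]\big]=(1-\gamma)\,\mathbb E_q[f]\qquad\forall f\in\mathcal V(\mathcal E).\tag{3}$$

For a function $f$ of $(s_E,z)$, condition (3) involves only the marginal of $\mu$ on $(s_E,z,a_E)$. Moreover, the occupation measure $(1-\gamma)\sum_t\gamma^t\,\mathbb P[(s^t,z^t,a^t)\in\cdot\,]$ of any policy satisfies (3) for all functions $f$, even if the policy ignores the budget.

Let $\mu$ be dual optimal for $\mathcal E_1$. Define $\pi_n(a_n\mid s_n,z)$ by conditioning $\mu$, and arbitrarily where the condition has probability zero. By (3), the marginal $y$ of $\mu$ on $(s_n,z)$ solves $y=(1-\gamma)y^0+\gamma yP$, where $y^0$ is the initial law of $(s_n,z)$ and $P$ is its transition matrix under $\pi_n$. This system has a unique solution. The marginal of $\mu$ on $(s_n,z,a_n)$ is therefore the occupation measure of $\pi_n$.

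Consider the following policy, which ignores the budget. The arms in $X$ are never pulled. Each other arm tosses an independent coin at time zero. With probability $m/B$ it is never pulled, and otherwise it follows $\pi_n$. Let $\nu$ be the occupation measure of this policy. The measures $\mu$ and $\nu$ have the same signal marginal. Since $r\le|a|\le B$ under $\mu$, we obtain

$$\mathbb E_\nu\big[\,|a|\ \big|\ z\big]\le\Big(1-\frac mB\Big)B=B-m\qquad\text{and}\qquad\mathbb E_\nu[r]\ge\mathbb E_\mu[r]-m-|X|.$$

Under $\nu$, we have $a_X=0$, and $s_X$ is independent of all other variables.

For each signal $z$ of positive probability and each component $C$ that remains after deleting $X$, take the conditional law of $(s_C,a_C)$ given $z$ under $\nu$. Since $|a_C|\in[0,m]$, Lemma 1 couples these laws so that $\sum_C|a_C|\le B$ with probability one. Append $a_X=0$ and an independent copy of $s_X$.

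The resulting distribution respects the budget, and it agrees with $\nu$ on $(s_{C\cup X},z,a_{C\cup X})$ for every $C$. Each scope meets at most one component, so the distribution satisfies (3). Its expected reward is $\mathbb E_\nu[r]$, and the claim follows. ∎

The lower bounds of Theorem 1 rely on a common construction. For integers $L\ge2$ and $b\ge1$, fix a set $U$ of $Lb$ arms. Each arm is either *blank* (state 0) or carries a *label* from $[L]$. Let $\beta(s)$ be the number of blank arms in $[N]$, and let $x_\ell(s)$ be the number of arms in $U$ with label $\ell$.

**Lemma 2.** *Suppose that $(L-1)b\le N/2$, and that there are functions $g_1,\dots,g_L\in\mathcal V(\mathcal E)$ of $s$ alone such that*

*(a) $g_\ell(s)\ge\min\{b,x_\ell(s)\}$ for all $s$ and $\ell$;*

*(b) $\frac1L\sum_\ell g_\ell(s)\le b/L+\beta(s)$ for all $\omega\in[L]$ and $s\in\{0,\omega\}^N$.*

*Then $\Gamma(\mathcal E)\ge Hb\,(1-1/L)/12$.*

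**Proof.** Set $B=N-(L-1)b\ge N/2$, and split the arms into two halves of at most $B$ arms each. All arms start blank. The signal starts at $(1,\omega)$, where $\omega$ is uniform on $[L]$, and then moves to $(2,\omega)$. Under the signal $(j,\omega)$, pulling an arm of half $j$ gives it the label $\omega$. The signal then enters one of the following absorbing states, independently of $\omega$:

- *Audit $j$*, $j\in\{1,2\}$, with probability $1/3$ each. Labeled arms of half $j$ pay 1 per pull.
- *Test $\ell$*, $\ell\in[L]$, with probability $1/(3L)$ each. All arms outside $U$, as well as the arms in $U$ with label $\ell$, pay 1 per pull.

There are no other rewards or state changes. Under an absorbing signal, the constraints of (1) state that $v$ is at least $H$ times the largest one-step reward. Under test $\ell$, this reward is $N-Lb+\min\{b,x_\ell(s)\}$.

We first bound $\mathrm{ALP}(\mathcal E_1)$ from below. Let $v$ be separable and feasible. The policy that labels all arms shows that $\mathbb E_q[v]\ge\gamma^2\,\mathbb E[v((\omega,\dots,\omega),z)]$, where $z$ is the absorbing signal. Split $U$ into $L$ groups of $b$ arms, and shift the labels of the $i$-th group cyclically by $i$. Every label remains uniform and independent of $z$, so the expectation does not change. After the shift, $x_\ell=b$ for all $\ell$. Hence
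$$\mathrm{ALP}(\mathcal E_1)\ \ge\ \gamma^2\,\frac H3\,(2N-Lb+b).$$

We next construct a feasible $v\in\mathcal V(\mathcal E)$. Under audit $j$, let $v$ be $H$ times the number of labeled arms in half $j$. Under test $\ell$, let $v=H(N-Lb+g_\ell)$, which is feasible by *(a)*. For a large constant $\Lambda$, set
$$v(s,(j,\omega))=\gamma^{3-j}\Big(c+\Lambda\sum_{n}\mathbf 1[s_n\notin\{0,\omega\}]\Big),\qquad c=\frac H3\Big(2N-Lb+\frac bL\Big).$$
The constraints under $(1,\omega)$ hold because pulls cannot increase the sum. Under $(2,\omega)$, they hold for large $\Lambda$ whenever the sum is positive. If the sum vanishes, then $s'\in\{0,\omega\}^N$, and *(b)* bounds the expected next value by
$$\frac H3\Big(N-\beta(s')+N-Lb+\frac bL+\beta(s')\Big)=c.$$
Thus $\mathrm{ALP}(\mathcal E)\le\gamma^2c$. Subtracting the two bounds and using $\gamma^2\ge1/4$ proves the claim. ∎

**Proof of Theorem 1.** *Upper bounds.* Root a tree decomposition of the interaction graph whose bags contain at most $w$ arms. Assign each arm to the node closest to the root whose bag contains it, and let $m=\sqrt{wN}$. Repeatedly select a deepest node whose subtree carries more than $m$ arms, mark this node and delete its subtree. At most $N/m$ nodes are marked, so the union $X$ of their bags has at most $wN/m=m$ arms.

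Each component of the tree without the marked nodes carries at most $m$ arms. The bags that meet any given component of the graph without $X$ form a subtree without marked nodes. Every such component therefore has at most $m$ arms, and Proposition 1 gives $\Gamma(\mathcal E)\le2H\sqrt{wN}$. For a single scope of $w$ arms together with singletons, Proposition 1 applies with $X=\emptyset$ and $m=w$.

*General lower bound.* A graph of treewidth $w-1$ contains a well-linked set of $w$ vertices: any two disjoint subsets of this set with equal size $j$ are joined by $j$ vertex-disjoint paths (Reed, 1997; see also Harvey and Wood, 2017). Let $L=2$ and $b=\lfloor w/2\rfloor$, and let $U$ consist of $2b$ arms of such a set. Call an edge *conflicting* if one of its ends has label 1 and the other has label 2. Define
$$g_\ell(s)=\tfrac12x_\ell(s)+\beta(s)+b\cdot(\text{number of conflicting edges}).$$
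These functions belong to $\mathcal V(\mathcal E)$. Condition *(b)* holds since $s\in\{0,\omega\}^N$ has no conflicts and $x_1+x_2\le2b$.

Condition *(a)* is immediate if a conflict exists. Otherwise, every path between differently labeled arms contains a blank arm, and hence $\min\{x_1,x_2\}\le\beta$. Since $2b-x_\ell\le x_{3-\ell}+\beta$, we obtain
$$\min\{b,x_\ell\}=\tfrac12x_\ell+\tfrac12\min\{x_\ell,\,2b-x_\ell\}\le\tfrac12x_\ell+\beta.$$
Lemma 2 now gives $\Gamma(\mathcal E)\ge Hb/24\ge Hw/72$.

*Sliding windows.* Let $\rho=\sqrt{N/(2(w-1))}$. If $\rho<2$, then $w>N/8$, and the previous bound gives $\Gamma(\mathcal E)\ge H\sqrt{wN}/204$. Otherwise, set $L=\lfloor\rho\rfloor$ and $b=L(w-1)$. Then $Lb\le N/2$, and we let $U$ be any set of $Lb$ arms. Define
$$g_\ell(s)=b\cdot\mathbf 1\big[\ell\in\{s_1,\dots,s_{w-1}\}\big]+b\sum_{n=w}^N\mathbf 1\big[s_n=\ell,\ \ \ell\notin\{s_{n-w+1},\dots,s_{n-1}\}\big].$$
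If the label $\ell$ occurs, then its first occurrence makes $g_\ell\ge b$, which proves *(a)*.

For $s\in\{0,\omega\}^N$, only $g_\omega$ can be nonzero. The nonzero terms of its sum correspond to disjoint runs of $w-1$ blank arms. Thus $g_\omega/L\le b/L+b\beta/(L(w-1))=b/L+\beta$, which proves *(b)*. Since $L-1\ge\rho/3$ and $w-1\ge w/2$, Lemma 2 gives
$$\Gamma(\mathcal E)\ \ge\ \frac{H(L-1)(w-1)}{12}\ \ge\ \frac{H\sqrt{wN}}{72}.\qquad∎$$

**Proof of Theorem 2.** Set $L=\lceil16/\epsilon^2\rceil$, $\theta=L^{-1/2}\le\epsilon/4$, $B=N/L$, $R=\gamma^{2L}B$ and $f_t=\gamma^{2L-t}/L$. Split the arms into groups $G_0,\dots,G_{L-1}$ of size $B$. Each arm is *live*, *sold* or *ripe*, and all arms start live. The signal passes through the following phases.

- *Offers.* In period $t\in\{0,\dots,L-1\}$, the signal is $(t,c)$. Independently across periods, the offer is *fair* ($c=1$) with probability $1/L$ and *low* ($c=\theta$) otherwise. Pulling a live arm of $G_t$ sells it and pays $cf_t$.
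- *Growth.* The weather is drawn once, independently of the offers, and it is good with probability $1/L$. In period $L+t$, $t\in\{0,\dots,L-1\}$, the signal records the period and the weather. In good weather, pulling a live arm of $G_t$ makes it ripe.
- *Harvest.* In period $2L$, the signal takes a single value that does not record the weather. Pulling a ripe arm pays 1. The signal then enters an absorbing state $\bot$.

There are no other rewards or state changes. Under any policy, the expected discounted revenue is at most $\theta R$ from low offers, at most $R/L$ from fair offers and at most $R/L$ from the harvest. Accepting all offers earns at least $\theta R$. Therefore
$$\theta R\ \le\ \mathrm{OPT}\ \le\ \theta R+2R/L\ \le\ 2\theta R.\tag{4}$$

Let $\Delta=2H\sqrt\kappa\,N$. Since $R$ is proportional to $N$, we can choose $\kappa>0$, depending only on $L$ and $\gamma$, such that
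$$\kappa N\le\theta R\qquad\text{and}\qquad L\,(L/\gamma)^L\,\Delta\le R/L.\tag{5}$$

For a function $v$ and $t\in\{0,\dots,L\}$, let $v_t(s)$ be the expectation of $v(s,z)$ over the signal $z$ of period $t$. This signal is independent of the earlier ones. Let $\lambda(s)$ be the number of live arms. We claim that every feasible $v\in\mathcal V(\mathcal E)$ satisfies
$$e_t(s):=v_t(s)-f_t\,\lambda(s)+\Delta\ \ge\ 0\qquad\text{for all }s\text{ without ripe arms}.\tag{6}$$

To see this, suppose first that $v$ is separable. Starting from $s$ in period $t$, decline all offers and pull each group in its growth period. At the harvest, each live arm of $s$ is then ripe with probability $1/L$. The same marginals arise if the live arms of one uniformly random group are ripe, and in that case all ripe arms fit into the budget. Hence $v_t(s)\ge\gamma^{2L-t}\lambda(s)/L=f_t\lambda(s)$. Now apply the upper bound of Theorem 1 to the bandit that starts in $s$ with the signal distribution of period $t$. Changing the initial distribution does not change the feasible region of (1), so (6) follows.

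For statement *(i)*, apply (6) to the initial state $s^0$. Together with (4) and (5), this gives
$$\mathrm{ALP}(\mathcal E)\ \ge\ R-\Delta\ \ge\ R/2\ \ge\ \mathrm{OPT}/(4\theta)\ \ge\ \mathrm{OPT}/\epsilon.$$

For statement *(ii)*, let $v$ be optimal in (1). A single arm without a budget constraint has optimal expected reward $f_0$. The sum of the single-arm optimal value functions is separable and feasible, and its objective value is $Nf_0=R$. Hence $e_0(s^0)\le\Delta$.

Let $s$ be reachable in period $t<L$, and let $s'$ arise from $s$ by selling $j$ arms of $G_t$. Since $\gamma f_{t+1}=f_t$, the right-hand side of (1) for this action under the signal $(t,c)$ equals
$$f_t\lambda(s)-(1-c)f_t\,j+\gamma e_{t+1}(s')-\gamma\Delta.\tag{7}$$
We use the constraint of this action for $c=1$, and the constraint of the idle action together with (6) for $c=\theta$. Averaging over $c$ gives $e_t(s)\ge(\gamma/L)\,e_{t+1}(s')$. By induction, $e_t(s)\le(L/\gamma)^L\Delta$ for every state $s$ that is reachable in a period $t\le L$.

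Under a low offer, a greedy action makes (7) at least as large as the idle action does. By (6), its revenue therefore satisfies
$$\theta f_t\,j\ \le\ (1-\theta)f_t\,j\ \le\ \gamma e_{t+1}(s')\ \le\ (L/\gamma)^L\Delta.$$
By (5), a greedy policy earns at most $R/L$ from all low offers combined. Its expected total reward is thus at most $3R/L=3\theta^2R\le\epsilon\cdot\mathrm{OPT}$. ∎

The proof of Theorem 3 relies on a form of Vorob'ev's (1962) theorem. We include a proof since we need it for binary variables.

**Lemma 3.** *If $\mathcal E$ does not have the RIP, then there are a nonnegative function $h(y)=\sum_{E}h_E(y_E)$ on $\{0,1\}^N$ and distributions $p_E$ on $\{0,1\}^E$ that agree on overlaps such that $\sum_E\mathbb E_{p_E}[h_E]<0$.*

**Proof.** A family has the RIP if and only if its interaction graph is chordal and every clique of this graph lies in a scope (Beeri et al., 1983). We distinguish two cases accordingly. In both, the local distributions set all unmentioned variables to zero.

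Suppose that the arms $1,\dots,j$ form a chordless cycle with $j\ge4$. Each scope meets the cycle in at most one arm or in two adjacent arms. The function
$$h(y)=\mathbf 1[y_j=y_1]+\sum_{i<j}\mathbf 1[y_i\ne y_{i+1}]-1$$
is nonnegative. Let each $y_i$ be uniform, with $y_i=y_{i+1}$ on the edges $i<j$ and $y_j\ne y_1$ on the last edge. These local distributions agree on overlaps, and they assign the value $-1$ to $h$.

Otherwise, let $K$ be a minimal clique that lies in no scope. Then $|K|\ge3$, and every proper subset of $K$ lies in a scope. Choose $u,u'\in\{0,1\}^K$ at Hamming distance 3, and let $h(y)=\mathbf 1[y_K=u]+\mathbf 1[y_K=u']$. The coefficients of $\prod_{n\in K}y_n$ in the multilinear expansions of the two indicators cancel, so $h$ has the required form.

Consider the signed measure on $\{0,1\}^K$ with mass $-c$ at $u$ and $u'$ and mass $c$ elsewhere, where $c=1/(2^{|K|}-4)$. Its total mass is one. Since $u$ and $u'$ are not adjacent, summing out any coordinate leaves nonnegative masses. Its marginals on the proper subsets $E\cap K$ are therefore distributions that agree on overlaps, and they assign the value $-2c$ to $h$. ∎

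**Proof of Theorem 3.** In the bandit of Theorem 2, let nature choose the next states of all arms under the harvest signal. No rewards follow the harvest, so $\mathrm{OPT}$ is unchanged. Under all other signals the arms move deterministically, and (2) is the nominal expectation.

For statement *(i)*, let $v$ be feasible in the robust problem. The constraints under $\bot$ imply that $v(\cdot,\bot)\ge0$. Under the RIP, the local distributions extend to a joint distribution (Liu et al., 2024, Observation 1), so (2) is nonnegative under the harvest signal. Replacing $v(\cdot,\bot)$ with zero thus gives a feasible solution of (1) with the same objective value. Since $\mathcal E$ has width at most $\kappa N$, Theorem 2 *(i)* applies.

For statement *(ii)*, take $h$ and $(p_E)$ from Lemma 3, and let $\sum_E\mathbb E_{p_E}[h_E]=-\eta<0$. We regard $h$ as a function of $y_n=\mathbf 1[\text{arm }n\text{ is ripe}]$, and the $p_E$ as distributions over live and ripe arms. Start from the feasible solution that equals zero under $\bot$ and $HB$ elsewhere. For $C>0$, add $Ch$ under the signal $\bot$, and subtract $C\eta\gamma^{2L+1-t}$ under all signals of period $t\le2L$.

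The constraints under $\bot$ hold since $h\ge0$. Those under the harvest signal hold since (2) is at most $-C\eta$. In all earlier periods, both sides of each constraint decrease by the same amount. The objective value decreases by $C\eta\gamma^{2L+1}$, and $C$ is arbitrary. ∎

For Theorem 4, set $\tau=\sqrt{(2+\ln H)/(2k)}$. Then $k\tau^2\ge1$ and $e^{-2k\tau^2}=1/(e^2H)$. We use Hoeffding's (1963) inequality, by which a sum of $j$ binary variables that are independent or sampled without replacement exceeds its mean by $y>0$ with probability at most $e^{-2y^2/j}$.

**Lemma 4.** *Suppose that $k$ divides $N$, and let $D=\lceil kH\rceil$. There are $D$ partitions of $[N]$ into groups of size $k$ such that*
$$\frac1D\sum_I\Big(|A\cap I|-\frac{k|A|}N-\tau k\Big)_+\le\frac{\tau N}H\qquad\forall A\subseteq[N],$$
*where $I$ ranges over the groups of all partitions.*

**Proof.** Draw the partitions independently and uniformly at random. They contain $K=DN/k\ge NH$ groups in total. Fix $A$, and denote the summands by $Y_I$. Hoeffding's inequality gives $\mathbb P[Y_I>y]\le e^{-2k\tau^2}e^{-4\tau y}$ for $y\ge0$, and integration yields $\mathbb E[e^{2\tau Y_I}]\le1+1/(e^2H)$.

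The coordinates of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan, 1983). For nonnegative increasing functions of disjoint sets of these coordinates, the expectation of the product is therefore at most the product of the expectations. Markov's inequality now gives
$$\mathbb P\Big[\sum_IY_I>\frac{Kk\tau}H\Big]\le\exp\Big(\frac K{e^2H}-\frac{2k\tau^2K}H\Big)\le e^{-K/H}\le e^{-N}.$$
Since $Kk=DN$, a union bound over the $2^N$ sets $A$ completes the proof. ∎

**Proof of Theorem 4.** *Statement (i).* Assume first that $k$ divides $N$, and let $\mathcal E$ consist of the groups from Lemma 4. Let $W_I(s_I,z)$ be the optimal value function of the arms in $I$ when the budget is replaced with the per-period penalty $H\,(|a_I|-kB/N-\tau k)_+$. Define
$$v=\frac1D\sum_IW_I+\tau NH.$$
Fix an action with $|a|\le B$, sum the Bellman inequalities of the $W_I$ and divide by $D$. The rewards add up to $r(s,z,a)$. By Lemma 4, the penalties add up to at most $\tau N=(1-\gamma)\tau NH$. Hence $v$ is feasible in (1).

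Fix one partition, and let $W$ be the sum of $\mathbb E_q[W_I]$ over its groups. We show that
$$W\le\mathrm{OPT}+3\tau NH.\tag{8}$$
Run the optimal policies of these groups simultaneously. Let $P_t$ be the number of pulls in period $t$, let $R$ be the discounted reward before penalties, and set $B'=B+\tau N$. Since the positive part is subadditive and each pull pays at most 1, we have
$$W\ \le\ \mathbb E\Big[R-H\sum_t\gamma^t(P_t-B')_+\Big]\ \le\ HB'.\tag{9}$$
This proves (8) if $B\le\tau N$. Otherwise, set $\alpha=(B-\tau N)/B'$.

We construct a randomized policy that respects the budget. It *keeps* each arm independently with probability $\alpha$. It simulates the group policies, using the observed transitions of the arms that it really pulls and sampled transitions for the others. The simulation has its original law and is independent of the kept set. In each period, the policy pulls the kept arms that the simulation pulls, unless they have been *retired*. If there are more than $B$ such arms, it first retires the excess arms permanently.

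Let $P'_t$ be the number of kept arms that the simulation pulls in period $t$. Given the simulation, $P'_t$ is binomial with parameters $P_t$ and $\alpha$. At most $(P'_t-B)_+$ arms are retired in period $t$, and each of them forfeits at most $\gamma^tH$. Therefore
$$\mathrm{OPT}\ \ge\ \alpha\,\mathbb E[R]-H\sum_t\gamma^t\,\mathbb E[(P'_t-B)_+].$$
Since $B=\alpha B'+\tau N$, we have $(P'_t-B)_+\le\alpha(P_t-B')_++(P'_t-\alpha P_t-\tau N)_+$. By Hoeffding's inequality and $\tau^2N\ge\tau^2k\ge1$, the last term has expectation at most $e^{-2\tau^2N}/(4\tau)\le\tau N/H$. With (9), this gives $\mathrm{OPT}\ge\alpha W-\tau NH$. As $(1-\alpha)W\le(2\tau N/B')\,HB'=2\tau NH$, inequality (8) follows.

Averaging (8) over the partitions shows that $\mathbb E_q[v]\le\mathrm{OPT}+4\tau NH$. If $k$ does not divide $N$, we add fewer than $k$ single-state arms without rewards and afterwards remove them from the scopes. This at most doubles $N$. We obtain at most $2N\lceil kH\rceil/k\le4NH$ scopes. Since $2+\ln H\le4\ln H$ for $H\ge2$, the gap is at most $8\tau NH\le12NH\sqrt{(\ln H)/k}$. The gap is also at most $NH$, which proves statement *(i)*.

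*Statement (ii).* Set $d=64k$, $m=8k$, $J=\min\{k,\lfloor\log_2H\rfloor\}\ge1$ and $T=2^J$. Choose $g_1,\dots,g_d\in\mathbb F_2^m$ such that any $k$ of them are linearly independent. This can be done greedily, since $\sum_{j\le k}\binom dj\le(64e)^k<2^m$. For $u\in\mathbb F_2^m$, define $c(u)\in\{\pm1\}^d$ by $c(u)_i=(-1)^{g_i^\top u}$. If $u$ is uniform, then any $k$ coordinates of $c(u)$ are independent and uniform. We read coordinate indices modulo $d$, and we split the coordinates into $J$ blocks of size at most $2d/J$.

Let $B=d\lfloor N/(2d)\rfloor\ge N/4$. The bandit has $B$ *data arms* and $B$ *helper arms*, each indexed by $n\in[B]$. All other arms have a single state and no rewards. Data arm $n$ stores $\sigma_n\in\{0,\pm1\}$, and helper arm $n$ stores $u_n\in\mathbb F_2^m$. Both kinds also store a counter that is capped at $T$. All stored values start at zero. The signal passes through the following phases.

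- *Period 0.* The signal is a uniform vector $x\in\{\pm1\}^d$. Pulling data arm $n$ sets $\sigma_n=x_n$.
- *Periods $j=1,\dots,m$.* The signal records only $j$. Pulling helper arm $n$ flips the $j$-th bit of $u_n$.
- *Rounds $t=1,\dots,T$.* A shift $\iota\in[d]$ and a vector $\xi\in\{\pm1\}^d$ are drawn once, uniformly and independently, and the signal is $(t,\iota,\xi)$. Let $\xi^1,\dots,\xi^T$ be the vectors that arise from $\xi$ by negating any subset of the blocks. Round $t$ *calls* data arm $n$ if $\sigma_n\xi^t_n=1$, and it calls helper arm $n$ if $c(u_n)_{n+\iota}\,\xi^t_{n+\iota}=-1$. Pulling a called arm increments its counter.
- *Payout.* The signal selects one of the two kinds of arms uniformly at random and is absorbed. An arm *qualifies* if its counter equals $T/2$. Qualified arms of the selected kind pay 1 per pull.

There are no other rewards or state changes. A data arm with $\sigma_n=0$ never qualifies. Every other data or helper arm is called exactly $T/2$ times, so it qualifies if and only if it is pulled at every call. A policy that collects all payouts earns $\eta=\gamma^{1+m+T}H/2$ times the expected number of qualified arms.

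We first show that $\mathrm{ALP}(\mathcal E)\ge2B\eta$. Let $s(x)$ be the state after all data arms are pulled in period 0. Any $k$ arms of $s(x)$ depend on at most $k$ coordinates of $x$. Every feasible $v\in\mathcal V(\mathcal E)$ therefore satisfies
$$\mathbb E_q[v]\ \ge\ \gamma\,\mathbb E_x[v(s(x),1)]\ =\ \gamma\,\mathbb E_u[v(s(c(u)),1)]\ \ge\ \gamma\,\mathbb E_u[V^\star(s(c(u)),1)].$$
From $s(c(u))$, the decision maker can write $u$ into all helper arms. For each coordinate, a round then calls either its $B/d$ data arms or its $B/d$ helper arms, but not both. Each round thus calls exactly $B$ arms, and all $2B$ arms can qualify.

We next bound $\mathrm{OPT}$. Fix any policy, and define $y\in[-1,1]^d$ by
$$y_i=\frac dB\sum_{n:\ n+\iota\equiv i}c(u_n)_i.$$
In round $t$, the data arms with $x_n\xi^t_n=1$ and the called helper arms together number $B+\frac B{2d}\langle\xi^t,x-y\rangle$. At most $B$ of them are pulled, and the others do not qualify. The number of unqualified data and helper arms is therefore at least
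$$\frac B{2d}\max_t\,\langle\xi^t,x-y\rangle\ =\ \frac B{2d}\sum_{\text{blocks }Q}\big|\langle\xi_Q,(x-y)_Q\rangle\big|.\tag{10}$$
The vector $\xi$ is independent of $(x,y)$. Khintchine's inequality states that $\mathbb E|\langle\xi_Q,\zeta\rangle|\ge\|\zeta\|_2/\sqrt3$ for every fixed $\zeta$. Together with the Cauchy–Schwarz inequality on each block, it shows that the sum in (10) has expectation at least $\sqrt{J/(6d)}\cdot\mathbb E\|x-y\|_1$.

We have $\|x-y\|_1\ge d-\langle x,y\rangle$. Since $\iota$ is uniform and independent of $x$ and the $u_n$,
$$\mathbb E\langle x,y\rangle=\frac1B\sum_n\mathbb E\langle x,c(u_n)\rangle\le\mathbb E\max_u\,\langle x,c(u)\rangle\le\sqrt{2dm\ln2}\le\frac d2.$$
The penultimate step is the standard maximal inequality for $2^m$ sub-Gaussian variables with variance proxy $d$. The expectation of (10) is thus at least $\frac B4\sqrt{J/(6d)}\ge\frac B{80}\sqrt{J/k}$, and so
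$$\mathrm{ALP}(\mathcal E)-\mathrm{OPT}\ \ge\ \frac{\eta B}{80}\sqrt{J/k}.$$

Finally, $k\le H$ and $T\le H$ imply that $1+m+T\le10H$. Since $\gamma^H\ge1/4$ for $H\ge2$, we have $\eta\ge2^{-21}H$. Combining this with $B\ge N/4$ and $\sqrt{J/k}\ge\delta/2$ proves statement *(ii)*. ∎
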